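Claude

*Autonomous unpublished manuscript*

Article

# The Exact Cost of Irregular Instants in the Second-Order Index Condition for Control Problems with Mixed Constraints

**Abstract:** We study second-order necessary conditions for a smooth optimal control problem with $n$ state variables, an endpoint and integral cost, and endpoint and mixed constraints. The known index estimate requires the control gradients of the active mixed constraints to be linearly independent at all essential values of the optimal control. We require only positive linear independence, and denote by $T$ the set of instants at which linear independence fails. If $T$ is finite, then some multiplier satisfying the maximum principle has a quadratic form of index at most $d+n(|T|+|T^*|)$. Here, $d$ is the corank of the linearized endpoint constraints, and $T^*$ consists of the interior instants of $T$ near which the exactly active gradients degenerate. For $d=0$, this bound is attained for all $n$, $T$ and $T^*$, by problems with three controls, four affine mixed constraints and a unique normalized multiplier. For every infinite closed set $T$ of measure zero, the index can be infinite.

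**Keywords:** optimal control; maximum principle; mixed constraints; second-order conditions; index of a quadratic form

## 1. Introduction

This article determines how far the regularity hypothesis behind the second-order index condition for mixed constraints can be weakened, and at what price.

Arutyunov, Karamzin and Pereira [1] show that an optimal process has a multiplier which satisfies the maximum principle and whose quadratic form has index at most $d$, the corank of the linearized endpoint constraints. They assume that the control gradients of the active mixed constraints are linearly independent at every instant, for every essential value of the optimal control. The maximum principle alone needs only positive linear independence [2]. The difference matters even at a single instant. Consider the problem

$$\int_0^1\Big(u-\frac{x^2}{4}\Big)dt\to\min,\qquad \dot x=0,\quad u\ge0,\quad u\ge x-t,\quad u\ge -x-t .$$

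For $|x|\le1$ the cost is at least $x^2/4$, so the zero process is a strong local minimum. Here $d=0$, the normalized multiplier is unique, and linear independence fails only at $t=0$. Yet the quadratic form equals $-\delta x^2/2$.

We prove that, under positive linear independence, each of finitely many such *irregular instants* raises the index bound by at most $2n$, where $n$ is the state dimension. The price is at most $n$ if the instant is an end of the time interval, or if the exactly active gradients remain uniformly independent near it (Theorem 1). Both prices are exact for $d=0$, and infinitely many irregular instants can make the index infinite (Theorem 2). In mathematical programming, the index is bounded by the rank defect of the active gradients [3]. No bound of that kind holds here, since our examples have four constraints for every $n$.

The index approach is due to Agrachev and Gamkrelidze and to Arutyunov [3–5]. For mixed constraints with linearly independent gradients, see [1,6–8]. Under positive linear independence, second-order conditions are known for suitably restricted critical directions, with a multiplier that depends on the direction [9,10]. The loss of nonnegativity outside such directions is a familiar phenomenon, related to Kawasaki's envelope-like effect [11] and to the failure of polyhedricity [12]. We know of no index estimate in this setting. When positive linear independence also fails, measures or charges already appear in the first-order conditions [13,14]. Our upper bound uses two devices from earlier work: the auxiliary scalar variable of Arutyunov's penalty method [3,5], and a singular penalty of the kind used in Section 5 of [1].

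Section 2 states the problem and the hypotheses. Section 3 introduces the variations and two kinds of feasible feedback. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 summarizes the results and their limits.

## 2. Problem Formulation

On the time interval $[0,1]$, consider the problem

$$\begin{cases}\text{Minimize}&\varphi(p)+\int_0^1f^0(x(t),u(t),t)\,dt\\ \text{subject to}&\dot x(t)=f(x(t),u(t),t),\quad u(t)\in U(x(t),t)\ \text{ for a.a. }t,\\ &e_1(p)\le0,\quad e_2(p)=0.\end{cases}\tag{1}$$

Here, $x\in\mathbb R^n$, $p=(x(0),x(1))$, and
$$U(x,t)=\{u\in\mathbb R^m: r_1(x,u,t)\le0,\ r_2(x,u,t)=0\}.$$
The mappings $e_i$ and $r_i$ have $k_i$ and $q_i$ components. Put $e=(e_1,e_2)$, $r=(r_1,r_2)$, $k=k_1+k_2$ and $w=(x,u)$. Controls are measurable and essentially bounded. The problem of [1] is the case $f^0=0$.

**Hypothesis 1 (H1).** *All the data in (1) are of class $C^2$.*

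A feasible process $(\bar x,\bar u)$ is called *optimal* if no feasible process with $x$ uniformly close to $\bar x$ has a smaller cost. Global minimizers are optimal. We discard the inactive endpoint inequalities, so that $e(\bar p)=0$.

Functions written without arguments, or with the argument $t$ only, are evaluated along $(\bar x,\bar u)$. Put $G=r'_u$ and $J(t)=\{j:r^j(t)=0\}$. The matrix formed by the rows $G^j$, $j\in I$, is denoted by $G_I$. Its *modulus of surjectivity* is $\min_{|\nu|=1}|\nu G_I|$, and $G_I^+=G_I^*(G_IG_I^*)^{-1}$. For empty $I$, the modulus is $+\infty$ and the terms containing $G_I^+$ are omitted.

A point $u\in U(x,t)$ is *regular* if the active gradients $(r^j)'_u(x,u,t)$ are positively linearly independent. This means that no nontrivial combination of them, with nonnegative coefficients for the inequalities, vanishes. The closure of the set of regular points is denoted by $\Theta(x,t)$.

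Let $\mathcal U(t)$ be the set of essential values of $\bar u$ at $t$. Thus, the graph of $\mathcal U$ is the support of the image of the Lebesgue measure under $t\mapsto(t,\bar u(t))$. This graph is compact, and $\bar u(t)\in\mathcal U(t)$ for a.a. $t$.

**Hypothesis 2 (H2).** *For every $t\in[0,1]$, each $u\in\mathcal U(t)$ is a regular point of $U(\bar x(t),t)$.*

**Definition 1.** *An instant $t$ is irregular if, for some $u\in\mathcal U(t)$, the active gradients $(r^j)'_u(\bar x(t),u,t)$ are linearly dependent. An irregular instant $t\in(0,1)$ is strongly irregular if the modulus of surjectivity of $G_{J(s)}(s)$ has essential infimum zero on every neighborhood of $t$. The sets of such instants are denoted by $T$ and $T^*$, respectively.*

The set $T$ is closed. The regularity assumed in [1] means that $T=\emptyset$.

Put
$$\mathcal H=\langle\psi,f\rangle-\lambda^0f^0,\qquad \mathcal L=\lambda^0\varphi+\langle\lambda_1,e_1\rangle+\langle\lambda_2,e_2\rangle .$$

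**Definition 2.** *Let $\lambda=(\lambda^0,\lambda_1,\lambda_2)\ne0$, where $\lambda^0\ge0$ and $\lambda_1\ge0$. Let $\psi$ be Lipschitz and $\nu\in L_\infty$. The triple $\mu=(\lambda,\psi,\nu)$ is a multiplier if, for a.a. $t$,*

$$\dot\psi=-\mathcal H'_x+\nu r'_x,\tag{2}$$
$$\psi(0)=\mathcal L'_{x_0},\qquad\psi(1)=-\mathcal L'_{x_1},\tag{3}$$
$$\max_{u\in\Theta(\bar x(t),t)}\mathcal H(\bar x(t),u,\psi(t),t)=\mathcal H(\bar x(t),\bar u(t),\psi(t),t),\tag{4}$$
$$\mathcal H'_u=\nu G,\tag{5}$$
$$\nu^j(t)\ge0\ \text{ for }j\le q_1,\qquad\nu^j(t)=0\ \text{ for }j\notin J(t).\tag{6}$$

## 3. Variations and Feasible Feedbacks

An element $h=(\delta x_0,\delta u)$ of $\mathcal X=\mathbb R^n\times L_2$ determines $\delta x$ by the equation
$$\dot{\delta x}=f'_x\delta x+f'_u\delta u,\tag{7}$$
with $\delta x(0)=\delta x_0$. Put $\delta w=(\delta x,\delta u)$, $\delta p=(\delta x(0),\delta x(1))$ and $\mathcal Eh=e'(\bar p)\delta p$. Define
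$$\mathcal N_r=\{h:(r^j)'_w\delta w=0\text{ for }j\in J(t),\text{ for a.a. }t\},$$
$$\mathcal N=\mathcal N_r\cap\ker\mathcal E,\qquad d=k-\dim\mathcal E(\mathcal N_r).$$
If $T=\emptyset$, then $d=k-\operatorname{rank}Q$, where $Q$ is the controllability matrix of [1].

Let $C_e=\{y\in\mathbb R^k:y^j\le0\text{ for }j\le k_1,\ y^j=0\text{ for }j>k_1\}$. The critical cone $\mathcal K$ consists of those $h$ for which $\mathcal Eh\in C_e$, the first variation of the cost is nonpositive, and, for a.a. $t$,
$$(r^j)'_w\delta w\le0\ \text{ for }j\in J(t),\ j\le q_1,\qquad(r^j)'_w\delta w=0\ \text{ for }j>q_1.\tag{8}$$
(The customary inequality for the cost is not displayed in [1]; we include it.) The quadratic form of a multiplier $\mu$ is
$$\Omega_\mu[h]^2=\mathcal L''_{pp}[\delta p]^2-\int_0^1\big(\mathcal H''_{ww}-\nu r''_{ww}\big)[\delta w]^2dt.\tag{9}$$
Its index $\operatorname{ind}_{\mathcal N}\Omega_\mu$ is the supremum of the dimensions of the subspaces of $\mathcal N$ on which it is negative definite.

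The next two assertions are standard. We assume (H1) and (H2) in both.

**Proposition 1.** *There exist $c,C>0$ with the following properties.*

*(a) For a.a. $t$, every vector $\nu$ satisfying (6) obeys $|\nu|\le C|\nu G(t)|$.*

*(b) There is a feedback $\hat u(y,t)\in U(\bar x(t)+y,t)$, defined for $|y|\le c$ and a.a. $t$, which is measurable in $t$, is $C$-Lipschitz in $y$, and satisfies $\hat u(0,t)=\bar u(t)$.*

**Proof.** Put $G_2=(r_2)'_u$. By (H2) and compactness, $G_2^+$ is bounded. Moreover, there exist $\gamma>0$ and a bounded measurable function $v$ such that
$$G_2v=0,\qquad G^jv\le-1\ \text{ whenever }j\le q_1\text{ and }r^j(t)\ge-\gamma .$$
To construct $v$, choose a Mangasarian–Fromovitz direction at each point of the graph of $\mathcal U$, project it onto $\ker(r_2)'_u$ at nearby points, and take a finite subcover.

Multiplying $\nu G$ by $v$ estimates the first $q_1$ components of $\nu$. The others are then estimated by means of $G_2^+$. This proves (a).

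By the implicit function theorem, the equation $r_2(\bar x+y,\bar u+sv+G_2^+b,t)=0$ has a solution $b=O(|y|+s^2)$, which is Lipschitz in small $(y,s)$ uniformly in $t$. At this control, every inequality with $r^j(t)\ge-\gamma$ has value at most $-s+C_1(|y|+s^2)$. Taking $s=2C_1|y|$ proves (b). $\square$

Apply the feedback $\hat u$ on an interval $(\alpha,\beta)$, starting from $\bar x(\alpha)+y$ with small $y$. The trajectory arrives at a point $\bar x(\beta)+y+\Gamma(y)$, and the integral cost on this interval changes by a number $\Gamma^0(y)$. Gronwall's inequality gives
$$(\Gamma^0,\Gamma)(0)=0,\qquad\operatorname{Lip}(\Gamma^0,\Gamma)\le C(\beta-\alpha),\tag{10}$$
where $C$ does not depend on the interval. We extend $\Gamma^0$ and $\Gamma$ to $\mathbb R^n$ by composing them with the projection onto a small ball. This preserves (10).

**Proposition 2.** *There exist closed intervals $\Delta_l\subseteq[0,1]$ and $C^2$-feedbacks $U_l(x,t)\in U(x,t)$, $l=1,2,\dots$, defined near $\{(\bar x(t),t):t\in\Delta_l\}$, with the following property. For each $t\in(0,1)$, the closure of $\{U_l(\bar x(t),t):\Delta_l\ni t\}$ contains $\Theta(\bar x(t),t)$.*

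**Proof.** Every regular point is a limit of feasible points at which $r_1<0$ and $(r_2)'_u$ is onto. The implicit function theorem gives a local $C^2$-feedback through each point $(\bar x(t),u,t)$ of the latter kind. For each integer $i\geq1$, the open $1/i$-tubes around these feedbacks cover the set of all such pairs $(t,u)$ with $t\in(0,1)$. Take a countable subcover for each $i$. $\square$

## 4. Main Result

**Theorem 1.** *Let $(\bar x,\bar u)$ be optimal in Problem (1). Suppose that (H1) and (H2) hold and that $T$ is finite. Let $h\in\mathcal K$ be such that $\delta x$ and $\delta u$ vanish in a neighborhood of $T$; for instance, let $h=0$. Then there exists a multiplier $\mu$ such that*
$$\operatorname{ind}_{\mathcal N}\Omega_\mu\le d+n(|T|+|T^*|)\qquad\text{and}\qquad\Omega_\mu[h]^2\ge0.\tag{11}$$

The index in (11) is taken over the whole of $\mathcal N$, with no restriction near $T$. For $T=\emptyset$, we recover the second-order conditions of [1], without the convexity and global regularity hypotheses imposed there in the abnormal case.

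The idea is to cut out short intervals around $T$ and cross them with the feedback $\hat u$. This feedback is only Lipschitz, so we place it in the target set of a penalty argument, where smoothness is not needed. We begin with some notation and two lemmas.

A *system of gaps* consists of intervals $(t-\eta_t,t+\eta_t)\cap(0,1)$, $t\in T$. They must have disjoint closures, and these closures may contain $0$ or $1$ only if that point is $t$ itself. The complement $S$ of the gaps in $[0,1]$ consists of $|T|+1$ closed *arcs*. If $0$ or $1$ belongs to $T$, then the corresponding arc is a single point.

A *variation on $S$* is a pair $\zeta=(\delta x,\delta u)$, with $\delta u\in L_2(S)$, which satisfies (7) on every arc. The initial value on each arc is arbitrary. We use the norm $\|\delta x\|_{C(S)}+\|\delta u\|_{L_2(S)}$. The values of $\delta x$ at the left and right ends of the gap at $t$ are denoted by $\delta x_t^-$ and $\delta x_t^+$. Put
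$$L\zeta=\Big(\varphi'\delta p+\int_S(f^0)'_w\delta w\,dt,\ \ e'\delta p,\ \ (\delta x_t^-,\delta x_t^+)_{t\in T}\Big)\in\mathbb R^{1+k+2n|T|}.$$
The space $\mathcal N_S$ and the form $\Omega^S$ are defined in the same way as $\mathcal N_r$ and (9), with $S$ in place of $[0,1]$.

The nondegenerate arcs contain no irregular instant. By compactness, as in Proposition 1 of [1], there is $\varepsilon_0>0$ such that $G_I$ has modulus at least $\varepsilon_0$ a.e. on $S$, where $I=I(t)=\{j:|r^j(t)|\le\varepsilon_0\}$. Put $K=-G_I^+(r^I)'_x$, and call $a=\delta u-K\delta x$ the *input* of $\zeta$. A variation is determined, linearly and continuously, by its input and its initial values. Moreover,
$$(r^j)'_w\delta w=G^ja\quad\text{for }j\in I(t).\tag{12}$$
The sets
$$E_\kappa=\{t\in S:|r^j(t)|\ge\kappa\text{ for all }j\notin J(t)\}$$
exhaust $S$ as $\kappa\downarrow0$. A variation is *simple* if its input is bounded and vanishes outside some $E_\kappa$.

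**Lemma 1.** *(a) Let $V\subseteq\mathcal N_r$ be a finite-dimensional subspace, and let $\varepsilon>0$. There exist a system of gaps of total length at most $\varepsilon$ and a linear mapping $\iota$ from $V$ to the simple elements of $\mathcal N_S$ such that, for all $g\in V$,*
$$\|\iota g-g|_S\|\le\varepsilon\|g\|,$$
*and the variation $\iota g$ satisfies $\delta x_t^+=\delta x_t^-$ for all $t\in T\setminus T^*$.*

*(b) Suppose that $h\in\mathcal K$ vanishes on the closures of the gaps. Then $h|_S$ is a limit of simple variations $h'$ which satisfy (8) on $S$ and $Lh'=L(h|_S)$.*

**Proof.** (a) First, fix short gaps at the instants of $T^*$ and of $T\cap\{0,1\}$. Apart from one-point arcs, what remains is a finite union of compact intervals. On these intervals, $K_0=-G_J^+(r^J)'_x$ is essentially bounded, by the definition of $T^*$. For $g=(\delta x_0,\delta u)\in V$, put $a_0=\delta u-K_0\delta x$. Then $G_Ja_0=0$.

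Next, remove gaps at the other instants of $T$. On each of the above intervals, solve
$$\dot{\tilde x}=1_S\big[(f'_x+f'_uK_0)\tilde x+f'_ua_0\big],$$
starting from the value of $\delta x$ at its left end, and put $\tilde u=K_0\tilde x+a_0$. The resulting variation satisfies the linearized active constraints and takes equal values at the two ends of each new gap. As the new gaps shrink, its distance from $g$ tends to zero uniformly on the unit ball of $V$. Fix these gaps. Now $S$ and $K$ are fixed.

Put $a=\tilde u-K\tilde x$. Replace $a$ by $1_Ea$, where $E$ is the part of $E_\kappa$ on which the inputs coming from a basis of $V$ are bounded by $1/\kappa$. Solve the same equation again, with $K$ and $1_Ea$ in place of $K_0$ and $a_0$. By (12), the linearized active constraints still hold. The error tends to zero with $\kappa$.

Finally, on a one-point arc, assign to the variation its value at the other end of the adjacent gap. The error so introduced is small, since $|\delta x(t)-\delta x(s)|\le C\|g\||t-s|^{1/2}$.

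(b) Let $a$ be the input of $h|_S$, and put $E'_\kappa=E_\kappa\cap\{|a|\le1/\kappa\}$. For $\gamma\in L_\infty(S)$, let $B\gamma$ be the value of $L$ on the variation with input $\gamma a$ and zero initial values.

The subspaces $B(L_\infty(E'_\kappa))$ increase as $\kappa\downarrow0$, and their union is dense in the finite-dimensional space $\operatorname{im}B$. Hence one of them, with $\kappa=\kappa_0$, equals $\operatorname{im}B$. Since $B1_{S\setminus E'_\kappa}\to0$, there are functions $\gamma_\kappa$ supported in $E'_{\kappa_0}$ such that
$$B\gamma_\kappa=B1_{S\setminus E'_\kappa},\qquad\|\gamma_\kappa\|_\infty\to0 .$$
Let $h'$ have the initial values of $h|_S$ and the input $(1_{E'_\kappa}+\gamma_\kappa)a$. For small $\kappa$, the scalar factor is nonnegative, so (8) follows from (12). $\square$

**Lemma 2.** *Fix a system of gaps and a variation $h'$ as in Lemma 1(b). Let $W$ be a finite-dimensional space of simple elements of $\mathcal N_S$ which contains all variations with zero input. Then there exist a unit vector $\sigma=(\lambda,(\pi_t^-,\pi_t^+)_{t\in T})$, functions $\psi,\nu$ on $S$, and a subspace $\Pi\subseteq W\cap\ker L$ with the following properties.*

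*(i) One has $\lambda^0\ge0$ and $\lambda_1\ge0$. The function $\psi$ is Lipschitz on each arc, and (2)–(6) hold on $S$.*

*(ii) The values of $\psi$ at the left and right ends of the gap at $t$ are $-\pi_t^-$ and $\pi_t^+$. Moreover, $|\pi_t^-+\pi_t^+|\le C\ell_t$, where $\ell_t$ is the length of this gap and $C$ depends only on the problem and the process.*

*(iii) The codimension of $\Pi$ in $W$ is at most $k+2n|T|$. The form $\Omega^S$ defined by $(\lambda,\psi,\nu)$ is nonnegative on $\Pi$ and at $h'$.*

**Proof.** The proof has three stages.

STAGE 1: *a family of processes.* Let $\zeta\in W+\mathbb Rh'$ have input $a$. For small $(y,\zeta)$, define $U_0(y,\zeta,t)$ as the solution $u\in\bar u(t)+a(t)+\operatorname{im}G_I^*$, close to $\bar u(t)$, of
$$r^I(\bar x(t)+y,u,t)=r^I(t)+G_I(t)a(t).\tag{13}$$
By the implicit function theorem, $U_0$ is defined on a neighborhood of the origin that does not depend on $t$. It is measurable in $t$ and of class $C^2$ in $(y,\zeta)$, with uniformly bounded derivatives. Its differential at the origin is $Ky+a$.

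Let $\zeta=\tau h'+\xi$ be small, with $\tau\ge0$ and $\xi\in W$. Then $U_0\in U(\bar x(t)+y,t)$. Indeed, for $j\in J(t)$, this follows from (8), (12) and (13). For $j\in I(t)\setminus J(t)$, either $a(t)=0$ or $r^j(t)\le-\kappa$. For $j\notin I(t)$, one has $r^j(t)<-\varepsilon_0$.

Fix an integer $N$. Consider the measurable functions $\omega:S\to\{0,\dots,N\}$ which take a value $l\ge1$ only on $\Delta_l$. With the distance $\operatorname{meas}\{\omega\ne\omega'\}$, they form a complete metric space. We work in a small closed ball of this space centered at $\omega=0$.

On each arc, start from $\bar x$ plus the corresponding initial value of $\zeta$. Use the feedback $U_0$ where $\omega=0$, and the feedback $U_l$ of Proposition 2 where $\omega=l$. For the resulting process, put
$$\mathcal F(\zeta,\omega)=\Big(\varphi(p)-\varphi(\bar p)+\int_S\big(f^0(x,u,t)-f^0(t)\big)dt,\ \ e(p),\ \ (y_t^-,y_t^+)_{t\in T}\Big),$$
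where $y_t^\mp$ are the values of $x-\bar x$ at the ends of the gap at $t$. The mapping $\mathcal F$ and its first two derivatives in $\zeta$ are continuous in $(\zeta,\omega)$. Moreover, $\mathcal F(0,0)=0$ and $\mathcal F'(0,0)=L$.

Let $(\Gamma_t^0,\Gamma_t)$ be the mappings in (10) for the gap at $t$. Define the closed set
$$\mathcal T=\Big\{\big(y^0,y_e,(y_t^-,y_t^+)_{t\in T}\big):\ y^0+\sum_{t\in T}\Gamma^0_t(y_t^-)\le0,\ \ y_e\in C_e,\ \ y_t^+=y_t^-+\Gamma_t(y_t^-)\Big\}.$$
Let $\mathbf e$ be the first coordinate vector. For small $\tau>0$ and all $\xi\in W$ and $\omega$ in a fixed small neighborhood of zero,
$$\mathcal F(\tau h'+\xi,\omega)+\tau^3\mathbf e\notin\mathcal T.\tag{14}$$
Otherwise, filling the gaps by means of $\hat u$ would give a feasible process near $\bar x$ with a smaller cost.

On the other hand, $\tau Lh'\in\mathcal T$, because $h$ is critical and vanishes on the closures of the gaps.

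STAGE 2: *penalization.* Put
$$b=\mathcal F(\tau h',0)+\tau^3\mathbf e-\tau Lh'=\tfrac{\tau^2}{2}\mathcal F''(0,0)[h']^2+o(\tau^2),\tag{15}$$
$$Y(\xi,\chi,\omega)=\mathcal F(\tau h'+\xi,\omega)+\tau^3\mathbf e-\chi b .$$
Fix a Euclidean norm on $W$. For $\xi$ in a small closed ball and $\chi\in(0,2]$, define
$$\mathcal P(\xi,\chi,\omega)=\chi+\frac{\operatorname{dist}^2(Y,\mathcal T)}{\tau^6\chi^2}+\frac{|\xi|^2}{\tau},$$
and set $\mathcal P=+\infty$ for $\chi=0$. By (14), $\mathcal P$ is lower semicontinuous. Also, $\mathcal P(0,1,0)=1$.

Apply Ekeland's principle [15] to the lower semicontinuous function $\omega\mapsto\min_{\xi,\chi}\mathcal P$. We obtain a point $(\xi_\tau,\chi_\tau,\omega_\tau)$ at which $\mathcal P\le1$ and $\operatorname{dist}(\omega_\tau,0)\le\sqrt\tau$, and which minimizes
$$\mathcal P+\operatorname{dist}(\omega,\omega_\tau)/\sqrt\tau .$$
In particular, $0<\chi_\tau\le1$ and $|\xi_\tau|\le\sqrt\tau$, so the point is interior for small $\tau$.

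Let $\bar Y$ be a point of $\mathcal T$ nearest to $Y_\tau=Y(\xi_\tau,\chi_\tau,\omega_\tau)$, and put $z=Y_\tau-\bar Y$. Then $|z|\le\tau^3\chi_\tau$. The same point remains a minimizer when $\operatorname{dist}(Y,\mathcal T)$ is replaced by its majorant $|Y-\bar Y|$. We make this replacement, after which $\mathcal P$ is $C^2$ in $(\xi,\chi)$.

Stationarity in $\chi$ shows that $z\ne0$ and
$$M\langle\sigma_\tau,c_\tau\rangle=1,\qquad\text{where}\quad\sigma_\tau=\frac z{|z|},\quad M=\frac{2|z|}{\tau^6\chi_\tau^2},\quad c_\tau=b+\frac z{\chi_\tau}.$$
Since $|c_\tau|=O(\tau^2)$, it follows that
$$1/M=O(\tau^2),\qquad\langle\sigma_\tau,b\rangle\ge-\tau^3.\tag{16}$$
Let $\mathcal F'_\tau$ and $\mathcal F''_\tau$ be the derivatives in $\xi\in W$ at the minimizer. Stationarity in $\xi$ gives
$$|\sigma_\tau\mathcal F'_\tau|\le2/(M\sqrt\tau)\to0.\tag{17}$$

The subspace $\Pi_\tau=\{\xi'\in W:\mathcal F'_\tau\xi'\in\mathbb Rc_\tau\}$ has codimension at most $k+2n|T|$. Let $\mathcal F'_\tau\xi'=\chi'c_\tau$. Along the line $(\xi_\tau+s\xi',\chi_\tau+s\chi')$, one has
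$$\frac{Y-\bar Y}{\chi}=\frac z{\chi_\tau}+\frac{s^2}{2\chi_\tau}\mathcal F''_\tau[\xi']^2+o(s^2).$$
The first- and second-order conditions along this line are therefore
$$\chi'+\frac2\tau\langle\xi_\tau,\xi'\rangle=0,\qquad M\sigma_\tau\mathcal F''_\tau[\xi']^2+\frac2\tau|\xi'|^2\ge0 .$$
Together with (16), they imply that, for $\xi'\in\Pi_\tau$,
$$|\mathcal F'_\tau\xi'|\le O(\tau^{3/2})|\xi'|,\qquad\sigma_\tau\mathcal F''_\tau[\xi']^2\ge-O(\tau)|\xi'|^2.\tag{18}$$

Let $(x_\tau,u_\tau)$ be the process at the minimizer. Let $\psi_\tau$ be the adjoint function of its closed-loop system for the functional $\sigma_\tau\mathcal F$. Replace $\omega_\tau$ by $l$ on a short interval at a Lebesgue point. The usual needle variation formula gives, for $1\le l\le N$ and a.a. $t\in S\cap\Delta_l$,
$$\mathcal H(x_\tau,U_l(x_\tau,t),\psi_\tau,t)-\mathcal H(x_\tau,u_\tau,\psi_\tau,t)\le1/(M\sqrt\tau)\to0.\tag{19}$$

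Finally, since $\bar Y$ is a nearest point, $\langle z,Y'-\bar Y\rangle\le|Y'-\bar Y|^2/2$ for all $Y'\in\mathcal T$. Decreasing $y^0$, or one of the first $k_1$ components of $y_e$, shows that $\lambda^0\ge0$ and $\lambda_1\ge0$ for the vector $\sigma_\tau$. Next, move $y_t^-$ in an arbitrary direction, and adjust $y_t^+$ and $y^0$ so as to remain in $\mathcal T$. By (10), this gives $|\pi_t^-+\pi_t^+|\le C\ell_t$.

STAGE 3: *passage to the limit.* Let $\tau\to0$ and then $N\to\infty$, along subsequences for which the unit vectors and the subspaces converge. Note that $\mathcal F(\cdot,0)$ does not depend on $N$. We obtain a unit vector $\sigma$, with the above signs and estimates, and a subspace $\Pi$ of codimension at most $k+2n|T|$. By (15)–(18),
$$\sigma L|_W=0,\qquad L\Pi=0,\qquad\sigma\mathcal F''(0,0)\ge0\ \text{ on }\Pi\text{ and at }h'.$$

The limiting adjoint function solves $\dot\psi=-\mathcal H'_x-\mathcal H'_uK$ on each arc. Its value at the right end of the arc is $-\pi_t^-$, or $-\mathcal L'_{x_1}$ for the last arc. Apply $\sigma L=0$ to the variations with zero input. This shows that the value of $\psi$ at the left end of the arc is $\pi_t^+$, or $\mathcal L'_{x_0}$ for the first arc. Thus, (3) and (ii) hold.

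Condition (4) follows from (19) and Proposition 2, since $u_\tau\to\bar u$ in measure. For a.a. $t\in S$, the active gradients at $\bar u(t)$ are independent, and all nearby feasible points are regular. The Lagrange multiplier rule in (4) therefore gives a bounded measurable function $\nu$ satisfying (5) and (6). Since $\mathcal H'_uK=\nu GK=-\nu r'_x$, we obtain (2).

It remains to identify the second derivative. Differentiating (13) twice gives $G_ID^2U_0=-(r^I)''_{ww}[\delta w]^2$, where $D^2U_0$ is evaluated on $(\delta x,\zeta)$. The second variation formula and (5) now yield
$$\sigma\mathcal F''(0,0)[\zeta]^2=\mathcal L''_{pp}[\delta p]^2-\int_S\big(\mathcal H''_{ww}[\delta w]^2+\mathcal H'_uD^2U_0\big)dt=\Omega^S[\zeta]^2 .$$
This proves (iii). $\square$

**Proof of Theorem 1.** Put $s=n(|T|+|T^*|)$. Choose finite-dimensional subspaces $V_1\subseteq V_2\subseteq\dots$ with dense union in $\mathcal N_r$ and with $\mathcal E(V_1)=\mathcal E(\mathcal N_r)$. The union of the spaces $V_i\cap\mathcal N$ is dense in $\mathcal N$, since a small value of $\mathcal E$ can be cancelled by a small element of $V_1$.

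Apply Lemma 1(a) to $V_i$ with $\varepsilon=1/i$, and denote the results by $S_i$ and $\iota_i$. For large $i$, Lemma 1(b) gives a variation $h'_i$ within $1/i$ of $h|_{S_i}$. Let $W_i$ be spanned by $\iota_iV_i$ and the variations with zero input. Lemma 2 provides $\sigma_i,\psi_i,\nu_i$ and $\Pi_i$.

Extend $\psi_i$ affinely, and $\nu_i$ by zero, to the gaps. Proposition 1(a), (2) and (5) give
$$|\nu_i|+|\dot\psi_i|\le C(|\psi_i|+\lambda_i^0)\quad\text{on }S_i .$$
By (ii), $|\dot\psi_i|\le C$ on the gaps. These constants do not depend on $i$. Hence (3) and Gronwall's inequality give $\|\psi_i\|_C\le C(|\lambda_i|+1/i)$. The components $\pi_t^\pm$ of the unit vector $\sigma_i$ are values of $\pm\psi_i$. Consequently, $|\lambda_i|$ is bounded away from zero.

Along a subsequence, $\lambda_i\to\lambda\ne0$ and $\psi_i\to\psi$ uniformly. For a.a. $t$, the matrix $G_{J(t)}(t)$ has full row rank. By (5) and (6), the functions $\nu_i$ then converge boundedly a.e. to a function $\nu$. Thus, $\mu=(\lambda,\psi,\nu)$ is a multiplier.

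Denote the form obtained at step $i$ by $\Omega_i$. By dominated convergence, for every $g\in\mathcal X$,
$$\Omega_i[\zeta_i]^2\to\Omega_\mu[g]^2\quad\text{whenever}\quad\|\zeta_i-g|_{S_i}\|\to0.\tag{20}$$
In particular, $\Omega_\mu[h]^2\ge0$.

Let $W_i^0\subseteq W_i$ be the subspace on which $\delta x_t^+=\delta x_t^-$ for all $t\in T\setminus T^*$. The initial values on the arcs are free in $W_i$, so $W_i^0$ has codimension exactly $n|T\setminus T^*|$. It contains both $\Pi_i$ and $\iota_iV_i$. The codimension of $\Pi_i$ in $W_i^0$ is at most
$$k+2n|T|-n|T\setminus T^*|=k+s.\tag{21}$$

Suppose that $\operatorname{ind}_{\mathcal N}\Omega_\mu>d+s$. By density, $\Omega_\mu$ is negative definite on a subspace $V^-\subseteq V_{i_0}\cap\mathcal N$ of dimension $d+s+1$, for some $i_0$. Add to $V^-$ a subspace of $V_1$ of dimension $k-d$ on which $\mathcal E$ is injective. The sum $V$ has dimension $k+s+1$, and $V\cap\ker\mathcal E=V^-$.

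By (21), for each large $i$ there is a unit vector $g_i\in V$ with $\iota_ig_i\in\Pi_i$. Let $g$ be a limit point of these vectors. Since $L\Pi_i=0$, we have $\mathcal Eg=0$, and so $g\in V^-\setminus\{0\}$. But (20) gives $\Omega_\mu[g]^2\ge0$. This contradiction proves the theorem. $\square$

**Remark 1.** Hypothesis (H2) cannot be omitted even at one instant. Minimize $-x(0)$ subject to $\dot x=0$ and $u^2+x\le t$. The process $\bar x=0$, $\bar u=\sqrt t$ is optimal, and $T=\{0\}$. Condition (5) gives $\nu=0$, and then (2) and (3) give $\lambda=0$. Compare [13,14].

## 5. Sharpness of the Estimate

We now show that the term $n(|T|+|T^*|)$ cannot be reduced, and that $T$ must be assumed finite.

**Theorem 2.** *Let $n\ge1$. Let $T\subset[0,1]$ be a nonempty closed set of measure zero, and let $T^*$ be a finite subset of $T\cap(0,1)$. There exists a problem (1) with $C^\infty$ data, $m=3$, $q_1=4$ and $q_2=k=0$, such that:*

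*(a) $f$ and $r$ are affine in $(x,u)$, and all points of all the sets $U(x,t)$ are regular;*

*(b) the zero process is a global minimizer, and its sets of irregular and strongly irregular instants are $T$ and $T^*$;*

*(c) the multiplier $\mu$ is unique up to a positive factor, $\lambda^0>0$, and*
$$\operatorname{ind}_{\mathcal N}\Omega_\mu=n(|T|+|T^*|).$$

*In particular, the index is infinite if $T$ is infinite.*

**Proof.** STAGE 1: *the problem.* Take the chain of integrators
$$x=(y,\dot y,\dots,y^{(n-1)}),\qquad y^{(n)}=u_1 .$$
Put $\rho(t)=\prod_{t_*\in T^*}(t-t_*)$, with $\rho=1$ if $T^*$ is empty, and define
$$\mathcal Dy=\rho^{2n}\big(\rho^{-n}y\big)^{(n)}=\rho^nu_1+\sum_{j=1}^nc_j(t)x^j .$$
By the Leibniz formula, the coefficients $c_j$ are polynomials. On an interval where $\rho\ne0$, the solutions of $\mathcal Dy=0$ are the functions $\rho^nP$, where $P$ is a polynomial of degree less than $n$.

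In the interior of each component $A$ of $[0,1]\setminus T$, choose a nondegenerate closed interval $M_A$. If an end of $A$ belongs to $T$, call the open interval between this end and $M_A$ a *collar*. In each collar $O$, choose a nondegenerate closed interval $O'$.

We use three nonnegative $C^\infty$-functions:

- $\beta$ is positive exactly in the interiors of the intervals $M_A$;
- $\theta$ is positive exactly in the interiors of the intervals $O'$;
- $\gamma$ vanishes exactly on $T$.

Such functions are obtained by summing bump functions with rapidly decreasing positive coefficients. This construction allows us to make $\theta$ and $\gamma$ as small as we wish on each member of a locally finite family of compact subsets of $[0,1]\setminus T$. Their sizes are fixed in Stage 2.

The problem, with free endpoints, is
$$\text{Minimize}\quad\int_0^1\Big(u_3-\theta(t)\frac{y^2}{1+y^2}\Big)dt\tag{22}$$
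subject to
$$\pm\big(\mathcal Dy-\beta(t)u_2\big)-u_3\le0,\qquad\pm y-\gamma(t)-u_3\le0 .$$
Denote these four constraints by $r^1,\dots,r^4$. Each has derivative $-1$ with respect to $u_3$, which proves (a).

Consider the zero process. Outside $T$, only $r^1$ and $r^2$ are active. Their gradients $(\rho^n,-\beta,-1)$ and $(-\rho^n,\beta,-1)$ are independent there. On $T$, the constraints $r^3$ and $r^4$ are active as well, and their gradients coincide. Thus, the irregular set is $T$. Since $\beta=0$ on $T$, the first two gradients degenerate exactly at the zeros of $\rho$. Thus, the strongly irregular set is $T^*$.

STAGE 2: *optimality.* Fix a collar $O$. Choose disjoint nondegenerate closed intervals $O_j\subset O$ which converge to the end of $O$ lying in $T$. There are constants $1\le C_1<C_2<\dots\to\infty$ such that every $y\in W_{n,\infty}$ satisfies
$$Z:=\max_{O'}|y|\le C_j\Big(\int_O|\mathcal Dy|\,dt+\int_{O_j}|y|\,dt\Big).\tag{23}$$
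Indeed, $\rho$ does not vanish on the convex hull of $O'\cup O_j$. By Taylor's formula, $\rho^{-n}y$ differs there from a polynomial of degree less than $n$ by at most a constant times $\int_O|\mathcal Dy|\,dt$. On such polynomials, the norm of $L_1(O_j)$ is equivalent to the maximum norm on this hull. The constants $C_j$ do not depend on $\gamma$ or $\theta$.

Choose $\gamma$ and $\theta$ so that, in every collar,
$$\int_{O_j}\gamma\,dt\le\frac1{2C_jC_{j+1}}\quad\text{for all }j,\qquad\int_{O'}\theta\,dt\le\frac1{4C_1}.\tag{24}$$
Since $\beta=0$ on $O$, a feasible process satisfies $u_3\ge|\mathcal Dy|$ and $u_3\ge|y|-\gamma$ there. By (23) and (24),
$$Z\le2C_j\int_Ou_3\,dt+\frac1{2C_{j+1}}\quad\text{for all }j.$$
If $1/C_{j+1}\le Z\le1/C_j$, then $\int_Ou_3\,dt\ge Z/(4C_j)\ge Z^2/4$. If $Z\ge1/C_1$, then $\int_Ou_3\,dt\ge Z/(4C_1)$. Hence, in all cases,
$$\int_Ou_3\,dt\ge\frac{\min\{Z^2,1\}}{4C_1}\ge\int_{O'}\theta\,\frac{y^2}{1+y^2}\,dt .$$
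The collars are disjoint, and $u_3\ge0$ almost everywhere. Therefore, the cost (22) is nonnegative, which proves (b).

STAGE 3: *the multiplier.* Since $k=0$, we have $\lambda^0>0$. Take $\lambda^0=1$. The functions $\psi=0$ and $\nu=(\frac12,\frac12,0,0)$ satisfy (2)–(6).

Conversely, on a component $A$, any multiplier satisfies $\nu^3=\nu^4=0$ and
$$\nu^1+\nu^2=1,\qquad\psi^n=\rho^n(\nu^1-\nu^2),\qquad\beta(\nu^1-\nu^2)=0,$$
$$\dot\psi^j=-\psi^{j-1}+c_j(\nu^1-\nu^2),\qquad j=1,\dots,n,$$
where $\psi^0:=0$. Inside $M_A$, we have $\nu^1=\nu^2$, and so $\psi^n,\psi^{n-1},\dots,\psi^1$ vanish in turn. On the whole of $A$, the function $\psi$ solves a homogeneous linear equation with continuous coefficients. Hence $\psi=0$ and $\nu^1=\nu^2$ on $A$. Since $T$ has measure zero, the multiplier is unique.

STAGE 4: *the index.* For this multiplier,
$$\mathcal N=\{\delta u_3=0,\ \mathcal D\delta y=\beta\,\delta u_2\},\qquad\Omega_\mu[h]^2=-2\int_0^1\theta\,\delta y^2dt .$$

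Let $T$ be finite. Each $t_*\in T$ lies in its own component of $[0,1]\setminus\bigcup_AM_A$. Define $\delta y$ on that component as follows, using arbitrary polynomials of degree less than $n$.

- If $t_*\notin T^*$, put $\delta y=\rho^nP$.
- If $t_*\in T^*$, put $\delta y=\rho^nP_-$ to the left of $t_*$ and $\delta y=\rho^nP_+$ to the right.

In the second case, $\rho^n$ vanishes to order $n$ at $t_*$, so $\delta y$ belongs to $W_{n,\infty}$ although $P_-$ and $P_+$ are unrelated. Put $\delta y=0$ on the components that do not meet $T$.

On each $M_A$, join the two neighboring expressions by a smooth cutoff function whose derivative is supported in the interior of $M_A$. Then $\mathcal D\delta y$ has compact support in $\{\beta>0\}$. Put $\delta u_2=\mathcal D\delta y/\beta$ on this set and $\delta u_2=0$ elsewhere. Put also $\delta u_1=\delta y^{(n)}$ and $\delta u_3=0$.

This defines a linear family of bounded variations in $\mathcal N$, with $n(|T|+|T^*|)$ parameters. Each of the polynomials is determined by the values of $\delta y$ on some interval $O'$. Thus, $\Omega_\mu$ is negative definite on the family. The reverse inequality for the index follows from Theorem 1 and the uniqueness of $\mu$.

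Let $T$ be infinite. Since $T$ contains no interval, its complement has infinitely many components. Choose any $N$ of them, $A_1<\dots<A_N$. Put $\delta y=\rho^nP_j$ between $M_{A_j}$ and $M_{A_{j+1}}$, and $\delta y=0$ before $M_{A_1}$ and after $M_{A_N}$. Join these pieces as above. Each of the $N-1$ intermediate stretches contains a collar, so the index is at least $n(N-1)$. Since $N$ is arbitrary, the index is infinite. $\square$

**Remark 2.** The negative directions just constructed belong to $\mathcal K$. Hence the restriction on $h$ near $T$ in Theorem 1 cannot be removed. These directions exist although $d=0$ and strict complementarity holds almost everywhere.

**Remark 3.** For finite $T$, the function $\gamma$ need not be flat. If the intervals $O_j$ have length and distance to $T$ of order $2^{-j}$, then the proof of (23) allows $C_j=C2^{Mj}$ for some integer $M$. Condition (24) then holds for the polynomial $\gamma=\varepsilon\prod_{t_*\in T}(t-t_*)^{2M}$ with small $\varepsilon>0$.

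## 6. Conclusions

Under positive linear independence, the index estimate of [1] survives finitely many failures of linear independence. A strongly irregular instant adds at most $2n$ to it, and any other irregular instant adds at most $n$. For Problem (1) with $d=0$, both numbers are exact. A closed set of measure zero admits a finite index bound, valid for all such problems having it as their irregular set, if and only if it is finite.

Two points are not settled. First, we do not claim that (11) is attained when $d>0$. Second, the examples use an integral cost. Converting it into a state variable shows that, for $f^0=0$, $d=0$ and $n\ge2$, the best bound lies between $(n-1)(|T|+|T^*|)$ and $n(|T|+|T^*|)$.
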